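# Convex separable problems with arbitrary linear and box constraints: a strongly polynomial reduction for algebraic marginal costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a separable convex cost under arbitrary linear and box constraints. The marginal costs are assumed to be semialgebraic, as they are for rates, mean square errors and α-fair utilities with rational α. We also assume that some feasible point is interior to the domain of the cost and that the optimal set is nonempty and bounded. We show that the exact solution and its Lagrange multipliers are obtained from polynomially many linear programs, scalar equations and active-set problems, in which each constraint is either made an equality or discarded. The polynomial depends only on the dimensions and on the number and degree of the polynomials describing the marginal costs. It does not depend on any numerical data.

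## 1. Introduction

The subject of this paper is the problem

$$
(\mathcal P):\quad \min_{x}\ F(x)=\sum_{n=1}^N f_n(x_n)\qquad
\text{subject to}\quad
\begin{aligned}&\textstyle\sum_{n} a_{jn}x_n\le b_j, && j=1,\dots,m,\\ &l_n\le x_n\le u_n, && n=1,\dots,N,\end{aligned}
$$

where the $f_n$ are convex, $-\infty\le l_n<u_n\le+\infty$, and the $a_{jn}$ are arbitrary real numbers.

Power allocation leads to $(\mathcal P)$ whenever several budgets overlap, as with per-antenna limits, interference masks or lossy energy storage. Once the active constraints are known, one can turn them into equalities and discard the others. We call the result an *active-set problem*. For smooth, strictly convex costs it is a system of water-level equations: each free variable equals $(f_n')^{-1}(-\sum_j\lambda_ja_{jn})$, and there is one equation for each retained multiplier $\lambda_j$. The optimum solves one such problem, but there are exponentially many of them.

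When the constraints bound the partial sums $x_1+\dots+x_j$, D'Amico, Sanguinetti and Palomar [1] find the multipliers in at most $N$ iterations, whatever the data. We ask whether a polynomial, data-independent count survives when the constraints have no structure. Our main contribution is a positive answer for semialgebraic marginal costs, under the assumptions stated in the abstract. Besides active-set problems, the algorithm uses only linear programs, arithmetic, and scalar equations that involve one cost at a time. Linear programs and active-set problems are themselves of the form $(\mathcal P)$. Hence combining inequalities with such nonlinear costs is at most polynomially harder than handling each alone.

The related literature falls into three groups.

- Finite algorithms for general costs rely on special constraints, such as nested families and polymatroids [1]–[4]. The closest work is that of Végh [5], who obtains a strongly polynomial bound for network flows given two oracles, one of which solves active-set problems. Some oracle is needed, since arithmetic alone cannot give such a bound even for cubic costs [6].
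- For general matrices, Hochbaum and Shanthikumar [7] reduce approximate solution to linear programming, at a cost that depends on the accuracy and on the subdeterminants. The exact algorithms of [8] and [9] concern quadratic costs, and their bounds depend on the entries of the matrix. The best data-independent bounds we know for general constraints and nonquadratic costs are randomized and subexponential [10].
- Linear programs have strongly polynomial algorithms for matrices with small entries [11] and for matrices with two nonzeros per row or per column [12]. The recent preprint [13] gives one for all matrices. Our theorems count linear programs and do not depend on these results.

Several tools are borrowed. Coordinate widths of level sets are used as in the max central path of [14]. Lemma 3 uses Peaceman–Rachford splitting [15], and our extrapolation resembles the look-ahead step of [16]. Lemma 5, proved by Siegel's pigeonhole argument, is a multiplicative counterpart of a lemma of Goemans (see [17]).

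## 2. Preliminary results

We make two assumptions.

**(A1)** Each $f_n:\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. The graph of $\partial f_n$ is a Boolean combination of at most $d$ polynomial inequalities of degree at most $d$ with real coefficients.

**(A2)** Some feasible point lies in the interior of $\operatorname{dom}F$, and the set of optimal solutions is nonempty and bounded.

Slack variables with zero cost bring the constraints to the form $Ax=b$, $l\le x\le u$. From now on $N$ counts these variables too. Linear programming detects the variables that are constant on the feasible set, and we remove them, together with redundant rows. Then $A$ has full row rank, and there is a feasible $x^\circ$ in the interior of $\operatorname{dom}F$ with $l<x^\circ<u$.

We write *poly* for a quantity bounded by a fixed polynomial in $N$ and $d$, and $\alpha\approx\beta$ for equality within a poly factor. Logarithms are binary, except for $\ln$.

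The Lagrange dual consists in minimizing

$$H(y,\mu,\nu)=F^*(A^Ty-\mu+\nu)-b\cdot y+u\cdot\mu-l\cdot\nu$$

over $y$ and $\mu,\nu\ge0$. Here $F^*$ is the conjugate of $F$, and infinite bounds have no multiplier. Strong duality holds and the dual optimum is attained [18]. We fix a primal-dual solution $(x^\star,y^\star,\mu^\star,\nu^\star)$ and put $p^\star=A^Ty^\star$.

Both problems have bounded feasible level sets. For the primal this follows from (A2). For the dual, let $x$ range over a neighborhood of $x^\circ$ in the inequality

$$H(y,\mu,\nu)\ge-F(x)+y\cdot(Ax-b)+\mu\cdot(u-x)+\nu\cdot(x-l).$$

Let $\varphi_n$ equal $f_n$ on $[l_n,u_n]$ and $+\infty$ elsewhere, and let $\Gamma_n$ be the graph of $\partial\varphi_n$. The function

$$g_n(x,p)=\varphi_n(x)+\varphi_n^*(p)-xp$$

is nonnegative and vanishes exactly on $\Gamma_n$. In particular, it vanishes at $(x_n^\star,p_n^\star)$. For every $(\hat x,\hat p)\in\Gamma_n$,

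$$g_n(x,p)=g_n(x,\hat p)+g_n(\hat x,p)-(x-\hat x)(p-\hat p).\tag{1}$$

A *pair* is a couple of vectors $(x,p)$ with $Ax=b$ and $p=A^Ty$ for some $y$. Its *gap* is $G(x,p)=\sum_ng_n(x_n,p_n)$. Every pair satisfies $(x-x^\star)\cdot(p-p^\star)=0$. Therefore, for feasible $x$,

$$G(x,p)=G(x,p^\star)+G(x^\star,p),\qquad G(x,p^\star)=F(x)-F(x^\star).\tag{2}$$

We first isolate the points near which a cost may behave irregularly.

**Lemma 1.** *There is an integer $M\ge1$, polynomial in $d$, with the following property. Let $\varphi$ be $\varphi_n$ or $\varphi_n^*$. There is a nonempty set $\mathcal A$ of poly points such that, on each component of $\mathbb R\setminus\mathcal A$, the function $\varphi$ is identically $+\infty$, or affine, or of class $C^3$ with*

$$\varphi''(x)>0,\qquad|\varphi'''(x)|\le M\,\frac{\varphi''(x)}{\operatorname{dist}(x,\mathcal A)}.\tag{3}$$

*Proof.* Semialgebraic functions are piecewise smooth, and quantifier elimination in a fixed number of variables has output of polynomial size [19]. We can thus choose poly points, including $0$, between which $\varphi$ is infinite, or affine, or smooth with $h=\varphi''>0$ and $h'/h$ monotone. In the last case $h$ satisfies a nontrivial equation $\sum_{k\le D}c_k(x)h^k=0$, where the polynomials $c_k$ have degree at most $D$, and $D\ge2$ is polynomial in $d$.

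Put $\Lambda=|h'(x)/h(x)|$ and $\ell=\operatorname{dist}(x,\mathcal A)$. By monotonicity, $h'/h$ has constant sign and modulus at least $\Lambda$ on an interval of length $\ell$ adjacent to $x$. Cut this interval at the real parts of the complex roots of the nonzero $c_k$, and let $J$ be the middle third of the longest piece. Then $|J|\ge\ell/(3(D+1)^2)$, and each nonzero $|c_k|$ varies on $J$ by a factor of at most $2^D$.

At each point of $J$, the two largest terms of the equation agree in modulus within a factor $D$. Hence $\log h$ is always within $3D$ of one of at most $(D+1)^2$ constants. Its range on $J$ is an interval, so this range has length at most $6(D+1)^3$. The length is also at least $\Lambda|J|$. This gives (3) with $M=18(D+1)^5$. ∎

We call these points *anchors*, and write $\mathcal A_n$ for those of $\varphi_n$ and $\mathcal B_n$ for those of $\varphi_n^*$. The anchors, the constant $M$ and the domains of $f_n$ and $f_n^*$ depend only on the individual costs and boxes, and we regard them as given.

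Besides real arithmetic and comparisons, we count three kinds of operation.

1. A *linear program* (LP) of polynomial dimensions.
2. A *scalar operation*, which is an evaluation or a monotone equation in one unknown involving a single cost. We evaluate the cost, its conjugate and their first two derivatives, with or without the box. We also compute sublevel intervals of $g_n$ in either argument, and intersect $\Gamma_n$ with a line of negative slope.
3. An *active-set problem*. This is the minimization of $F$ subject to $Ax=b$ and to some bounds taken as equalities, or the Lagrange dual of such a problem. It is invoked only when the set of minimizers is nonempty and compact.

For $\varepsilon>0$, let $\mathcal L(\varepsilon)$ be the set of feasible $x$ with $F(x)\le F(x^\star)+\varepsilon$. Let $X_n(\varepsilon)$ be its width in coordinate $n$, and put

$$S_n(\varepsilon)=\varepsilon/X_n(\varepsilon).$$

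After the preprocessing, $0<X_n(\varepsilon)<\infty$. Contracting towards $x^\star$ shows that $X_n(\lambda\varepsilon)\le\lambda X_n(\varepsilon)$ for $\lambda\ge1$. Thus both $X_n$ and $S_n$ are nondecreasing.

**Lemma 2.** *Given $\varepsilon>0$ and a pair with $G(x,p)\le\varepsilon$, one computes, with $2N$ LPs and $O(N)$ scalar operations, numbers $Y_n$ and $Z_n=8N\varepsilon/Y_n$ such that*

$$|x_n-x_n^\star|\le X_n(\varepsilon)\le Y_n\le2NX_n(\varepsilon),\qquad|p_n-p_n^\star|\le Z_n\le8NS_n(\varepsilon).$$

*Proof.* Let $Y_n$ be the width in coordinate $n$ of the polyhedron

$$\{x':Ax'=b,\ \ g_k(x'_k,p_k)\le2\varepsilon\text{ for all }k\}.$$

By (2), this polyhedron contains $\mathcal L(\varepsilon)$ and is contained in $\mathcal L(2N\varepsilon)$. Since $x,x^\star\in\mathcal L(\varepsilon)$, the first chain of inequalities follows, and with it $4S_n\le Z_n\le8NS_n$.

Choose $x'\in\mathcal L(\varepsilon)$ with $|x_n'-x_n^\star|\ge X_n/2$. By (1) and (2), $(x'_n-x_n^\star)(p_n-p_n^\star)$ is a difference of two numbers in $[0,2\varepsilon]$. Hence $|p_n-p_n^\star|\le4S_n$. ∎

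The *defect* of a line $p=\rho x+\beta$, with $\rho>0$, in coordinate $n$ is

$$(p_n^\star-\rho x_n^\star-\beta)^2/\rho.$$

It is unchanged when the roles of $x$ and $p$ are exchanged. Lines with small defect lead to a pair with small gap.

**Lemma 3.** *Let one line per coordinate, a number $\delta>0$ and a positive integer $C$ be given. A procedure with at most $N^2C$ steps either fails or returns a pair with gap at most $\delta/2$. Each step uses a linear system, an LP and $O(N)$ scalar operations. The procedure does not fail if every defect is at most $C\delta$.*

*Proof.* Put $\tau=\delta/(4N)$. A step begins by finding the pair $(x,p)$ with $p_n=\rho_nx_n+\beta_n$ for all $n$, which is a nonsingular linear system. It then finds $(\hat x_n,\hat p_n)\in\Gamma_n$ with $\hat p_n+\rho_n\hat x_n=p_n+\rho_nx_n$. Next it looks for a pair $(x',p')$ with

$$g_n(x_n',\hat p_n)\le\tau,\quad g_n(\hat x_n,p'_n)\le\tau\quad\text{for all }n,\qquad(x'-\hat x)\cdot(p'-\hat p)\ge0.\tag{4}$$

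This is an LP, because $x'\cdot p'=b\cdot y'$ when $p'=A^Ty'$. By (1), any solution has gap at most $2N\tau=\delta/2$, and it is returned. If there is none, each $\beta_n$ is replaced by $\beta_n'=\hat p_n-\rho_n\hat x_n$.

Let $E(\beta)$ be the total defect, and let $\Delta$ denote deviation from $(x^\star,p^\star)$. Since $\Delta x\cdot\Delta p=0$,

$$E(\beta)=\sum_n\frac{(\Delta p_n+\rho_n\Delta x_n)^2}{\rho_n}=\sum_n\frac{(\Delta\hat p_n+\rho_n\Delta\hat x_n)^2}{\rho_n}=E(\beta')+4\,\Delta\hat x\cdot\Delta\hat p.$$

If $E\le NC\delta$ initially, then $\Delta\hat x\cdot\Delta\hat p\le\tau$ at one of the first $N^2C$ steps, unless the procedure has already returned. By (1),

$$\Delta\hat x_n\Delta\hat p_n=g_n(x_n^\star,\hat p_n)+g_n(\hat x_n,p_n^\star).$$

So $(x^\star,p^\star)$ satisfies (4) at that step. ∎

Call a primal-dual feasible point $(x,y,\mu,\nu)$ with finite objective values *rounded* if $x$ minimizes $F$ on a face of the primal polyhedron and $(y,\mu,\nu)$ minimizes $H$ on a face of $\{\mu,\nu\ge0\}$. Its *level* is $F(x)+H(y,\mu,\nu)$.

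The gap $G(x,A^Ty)$ is the minimum of $F(x)+H(y,\mu,\nu)$ over $\mu,\nu\ge0$. So the level is at least the gap.

**Lemma 4.** *From a pair with finite gap $\varepsilon$, one obtains a rounded point of level at most $\varepsilon$ with $O(N)$ active-set problems and scalar operations and $O(N^2)$ LPs.*

*Proof.* Choose $\mu,\nu$ coordinatewise so that $F+H=\varepsilon$. We treat the primal and the dual separately, in the same way.

Let $V$ be the affine space defined by the constraints that are active at the current point. The recession function of the objective is piecewise linear and is determined by the given domains. Hence $O(N)$ LPs find a nonzero recession direction parallel to $V$, if one exists.

If it exists, move along it. The objective does not increase, and a new constraint becomes active because feasible level sets are bounded.

Otherwise, the objective has a nonempty compact set of minimizers on $V$ [18, §27], and finding one is an active-set problem. Move towards it. Either it is reached, and we stop, or a new constraint becomes active.

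Active constraints are never released, so there are at most $2N+1$ moves. ∎

The last preliminary result is the source of the data-independent bound. Define the *order* of $\beta>0$ as

$$\operatorname{ord}\beta=\big\lfloor\log\max\{1,|\log\beta|\}\big\rfloor.$$

Squaring a number $\beta\ge2$ raises its order by one.

**Lemma 5.** *Fix $\theta\in\mathbb R^L$ and an integer $D\ge2$. Consider all nonzero polynomials $\sum_{k\le D}c_k(\theta)z^k$, where each $c_k$ is an integer polynomial of degree at most $D$ whose coefficients have absolute sum at most $2^D$. Their positive roots have altogether $O(L^2\log(LD))$ distinct orders, uniformly in $\theta$.*

*Proof.* The set of positive roots is closed under inversion, so consider a root $\beta\ge1$. The two largest terms of its equation agree in modulus within a factor $D$. If $\log\beta\ge2\log D$, there is therefore a ratio $R=P(\theta)/Q(\theta)$, with $P$ and $Q$ of the same kind as the $c_k$, such that

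$$\tfrac12\log\beta\le\log R\le2D\log\beta.$$

Put $B=(2(L+2)D)^{L+2}$ and $h=\lceil\log(8DB)\rceil$. Suppose that there are more than $(L+2)h$ orders. Select $L+2$ roots whose orders are at least $h$ and at least $h$ apart. Their ratios $R_i=P_i(\theta)/Q_i(\theta)$ satisfy $R_1\ge2$ and $R_{i+1}\ge R_i^B$.

List the monomials $\prod_iR_i^{e_i}$, $0\le e_i<B$, by reading $e$ as a number in base $B$ with lowest digit $e_1$. The quotient of two consecutive monomials has the form $R_i/\prod_{j<i}R_j^{B-1}$, which is at least $R_1\ge2$. Hence all subsets of these monomials have different sums.

It follows that all subsets of the polynomials $\prod_iP_i^{e_i}Q_i^{B-1-e_i}$ have different sums. There are $2^{B^{L+2}}$ such subsets.

On the other hand, put $U=(L+2)DB$. Each sum is an integer polynomial in $L$ variables, of degree at most $U$, with coefficients bounded by $B^{L+2}2^U\le2^{2U}$. There are at most $2^{2(2U)^{L+1}}$ such polynomials. By the choice of $B$ we have $2(2U)^{L+1}<B^{L+2}$, a contradiction. ∎

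## 3. The main result

The algorithm produces rounded points with decreasing levels $\varepsilon_1,\varepsilon_2,\dots$. Let $(x^t,p^t)$ be the pair at iteration $t$, and let $Y^t,Z^t$ be given by Lemma 2 with $\varepsilon=\varepsilon_t$.

For each $r\le t$, the algorithm tries to repeat at once all the progress made since iteration $r$. Its target is

$$\delta=\varepsilon_t^2/\varepsilon_r.$$

It chooses the line for coordinate $n$ by the first of the following rules that applies.

**a)** If $\operatorname{dist}(x_n^t,\mathcal A_n)\ge3MY_n^t$, take the tangent to $\Gamma_n$ at abscissa $x_n^t$. If the tangent is horizontal, take the line through the same point with slope $\delta/(Y_n^t)^2$.

**b)** If $\operatorname{dist}(p_n^t,\mathcal B_n)\ge3MZ_n^t$, take the tangent to $\Gamma_n$ at ordinate $p_n^t$. If the tangent is vertical, take the line through the same point with slope $(Z_n^t)^2/\delta$.

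**c)** Otherwise, let $a\in\mathcal A_n$ and $c\in\mathcal B_n$ be nearest to $x_n^t$ and $p_n^t$. Take the line through $(a,c)$ with slope $\delta/\hat Y^2$, where $\hat Y=(Y_n^t)^2/Y_n^r$.

**Theorem 1.** *Under (A1) and (A2), Algorithm 1 returns an exact solution of $(\mathcal P)$ and optimal Lagrange multipliers. The total number of LPs, active-set problems, scalar operations and arithmetic operations is bounded by a polynomial in the dimensions of $(\mathcal P)$ and in $d$. The polynomial is independent of $A$, $b$, $l$, $u$ and the coefficients of the costs.*

---

**Algorithm 1.** Exact solution of $(\mathcal P)$.

1. Find a pair with finite gap and round it by Lemma 4. Set $t=1$.
2. **While** $\varepsilon_t>0$:
   - (i) Compute $Y^t$ and $Z^t$ by Lemma 2.
   - (ii) For $r=1,\dots,t$, choose lines by rules a)–c), and run the procedure of Lemma 3 with $\delta=\varepsilon_t^2/\varepsilon_r$ and $C=2^{30}M^4N^8$.
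   - (iii) Take the pair returned for the smallest successful $r$, and round it to obtain the point of iteration $t+1$.
   - (iv) Set $t\leftarrow t+1$.
3. Return the current point.

---

Step 1 only requires each $x_n$ and $p_n$ to lie in a known interval, so linear programming suffices. Active-set problems occur only in the rounding. Without them the algorithm still converges very quickly.

**Theorem 2.** *Assume (A1) and (A2). Omit the rounding, and let $\varepsilon_t$ be the gap of the current pair. For $0<\eta\le1/4$, a gap of at most $\eta\varepsilon_1$ is reached within $\mathrm{poly}\cdot(\log\log(1/\eta))^2$ iterations. Only LPs, scalar operations and arithmetic are used.*

### 3.1 Proofs

We identify poly many monotone quantities that control the algorithm. While none of them changes order or crosses $1$, every iteration doubles the logarithmic progress. Lemma 5 then limits both the number of changes and the number of doublings.

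When $x_n^\star\notin\mathcal A_n$ and $\varphi_n''(x_n^\star)>0$, put

$$w_n=\varphi_n''(x_n^\star)\left(\frac{\operatorname{dist}(x_n^\star,\mathcal A_n)}{2M}\right)^2.$$

Define $w_n'$ in the same way from $\varphi_n^*$, $p_n^\star$ and $\mathcal B_n$. The *test ratios* at level $\varepsilon$ are

$$\frac{X_n(\varepsilon)}{|x_n^\star-a|}\ \ (a\in\mathcal A_n),\qquad\frac{S_n(\varepsilon)}{|p_n^\star-c|}\ \ (c\in\mathcal B_n),\qquad\frac{\varepsilon}{w_n},\qquad\frac{\varepsilon}{w_n'},\tag{5}$$

omitting those whose denominator is zero or undefined. There are poly many, and each is nondecreasing in $\varepsilon$. The algorithm does not need to know them.

Two positive numbers are in the same *class* if they have the same order and are both at least $1$ or both less than $1$. Classes are intervals. If $K\ge1$ and the numbers $\beta,\beta'$ are in the same class with $1/K\le\beta\le\beta'$, then

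$$\beta'\le4K^2\beta^2.\tag{6}$$

This is immediate when $\beta'<1$. Otherwise it follows from $\log\beta'\le2\log\beta+2$.

**Lemma 6.** *Let $r\le t$. If each test ratio is in the same class at levels $\varepsilon_r$ and $\varepsilon_t$, then*

$$\varepsilon_{t+1}\le\varepsilon_t^2/(2\varepsilon_r).\tag{7}$$

*In particular, the attempt with $r=t$ always succeeds, and $\varepsilon_{t+1}\le\varepsilon_t/2$.*

*Proof.* By induction the levels decrease up to iteration $t$, so a smaller $r$ has a smaller target. By Lemmas 3 and 4, it suffices to bound each defect by $C\delta$. We drop the index $n$.

*Rule a).* Lemma 2 gives $s=|x^t-x^\star|\le Y^t$. Therefore $\ell=\operatorname{dist}(x^\star,\mathcal A)/(2M)$ is at least $Y^t$, and no anchor separates $x^t$ from $x^\star$. If $\varphi$ is affine there, the defect is $\delta s^2/(Y^t)^2\le\delta$.

Otherwise let $\kappa=\varphi''(x^\star)$, so that $w=\kappa\ell^2$. By (3), within distance $\ell$ of $x^\star$ we have

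$$\kappa/e\le\varphi''\le e\kappa,\qquad|\varphi'''|\le e\kappa/\ell.$$

The tangent thus misses $p^\star$ by at most $e\kappa s^2/(2\ell)$, and its defect is at most $e^3(\kappa s^2)^2/(4w)$. Now $\kappa s^2\le w$, and also $\kappa s^2\le2e\,g(x^t,p^\star)\le2e\varepsilon_t$. Hence the defect is at most

$$150\min\{w,\ \varepsilon_t^2/w\}.$$

If $w>\varepsilon_r$, this is at most $150\delta$. If $w\le\varepsilon_r$, equality of classes gives $\varepsilon_t/w\ge1$, and (6) with $K=1$ gives $w\le4\delta$. In both cases the defect is at most $600\delta$.

*Rule b).* Apply the same argument to $\varphi^*$, using $|p^t-p^\star|\le Z^t$ and $g(x^\star,p^t)\le\varepsilon_t$.

*Rule c).* Put $K=32MN$. Since the other two rules do not apply, Lemma 2 gives

$$|x^\star-a|\le4MY^t\le KX(\varepsilon_t),\qquad|p^\star-c|\le4MZ^t\le KS(\varepsilon_t).$$

Let $\hat X=X(\varepsilon_t)^2/X(\varepsilon_r)$, so that $S(\varepsilon_t)^2/S(\varepsilon_r)=\delta/\hat X$. Applying (6) to the first two ratios in (5) yields

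$$|x^\star-a|\le4K^2\hat X,\qquad|p^\star-c|\le4K^2\delta/\hat X.$$

These bounds are trivial when the left side is zero. Moreover, $1/(2N)\le\hat Y/\hat X\le4N^2$. With $\rho=\delta/\hat Y^2$, the defect is at most

$$2\rho(x^\star-a)^2+2(p^\star-c)^2/\rho\le640K^4N^4\delta\le C\delta.\qquad∎$$

The levels are not algebraic functions of the data, since the costs may contain logarithms. Nevertheless, Lemma 5 controls their orders.

**Lemma 7.** *Let $\varepsilon$ and $\varepsilon'$ range over all positive levels of rounded points. The quotients $\varepsilon/\varepsilon'$ and the test ratios at level $\varepsilon$ have altogether at most $T=\mathrm{poly}$ orders.*

*Proof.* Let $\theta$ list the finite problem data, the coefficients in (A1), the finite endpoints of the domains, the anchors, the numbers $w_n,w'_n$, and the fixed primal-dual solution. It has poly entries.

Call a real number *short* if it belongs to a finite set defined by a first-order formula over $\mathbb R$ with parameters $\theta$. We require the formula to have a bounded number of quantifier blocks, poly variables, and integer polynomials of poly degree and bit length. The argument below enlarges these bounds only a fixed number of times.

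We use quantifier elimination in the following form [19, Theorem 14.16]. Consider a formula with quantifier blocks of sizes $k_1,\dots,k_\omega$, with $k$ free variables, and with polynomials of degree at most $D_0$ and bit length at most $\tau$. It has a quantifier-free equivalent with degrees $D_0^{O(k_1)\cdots O(k_\omega)}$ and bit lengths $\tau D_0^{O(k_1)\cdots O(k_\omega)O(k)}$.

A member of a finite set defined without quantifiers is a root of one of the defining polynomials that remain nonzero after $\theta$ is substituted. So Lemma 5 applies with $D=2^{\mathrm{poly}}$, and *positive short numbers have poly many orders*. The same holds for numbers within a poly factor of a short number, because such a factor changes any order above a poly threshold by at most one.

*Step 1: rounded points may be taken short.* A point $x\in\operatorname{dom}F$ minimizes $F$ on a face exactly when $F'(x;z-x)\ge0$ for every $z\in\operatorname{dom}F$ in that face. The directional derivative is a sum of one-sided derivatives of the $f_n$, possibly infinite, multiplied by $z_n-x_n$. These derivatives are definable from the graphs of the $\partial f_n$.

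Thus the minimizer of least Euclidean norm has short coordinates. The same applies to $H$, since the graph of $\partial f_n^*$ is the reflected graph of $\partial f_n$. Replacing a rounded point by these two minimizers does not change its level.

Write $q=A^Ty-\mu+\nu$, and define $q^\star$ likewise. By complementary slackness,

$$
\begin{aligned}
\varepsilon={}&\sum_n\big[f_n(x_n)-f_n(x_n^\star)-q_n^\star(x_n-x_n^\star)\big]+\sum_n\big[f_n^*(q_n)-f_n^*(q_n^\star)-x_n^\star(q_n-q_n^\star)\big]\\
&+\mu^\star\cdot(u-x)+\nu^\star\cdot(x-l)+\mu\cdot(u-x^\star)+\nu\cdot(x^\star-l).
\end{aligned}\tag{8}
$$

All terms are nonnegative, and those on the second line are short.

*Step 2: each positive bracket $I$ in (8) satisfies $I\approx\alpha\log\beta$, with $\alpha$ and $\beta\ge2$ short.* By symmetry, consider a bracket of the first sum with $x_n>x_n^\star$. Using the right derivative,

$$I=\int_0^{x_n-x_n^\star}\psi(s)\,\frac{ds}{s},\qquad\psi(s)=s\,\big(f_n'(x_n-s)-q_n^\star\big).$$

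The function $\psi(s)/s$ is nonnegative and nonincreasing. So the short number $\alpha_0=\sup\psi$ is at most $I$.

The graph of $\partial f_n$ has empty interior, so the product of its nonzero defining polynomials vanishes on it. Substituting and clearing denominators gives a nontrivial equation $Q(s,\psi(s))=0$. Its degree $D$ is poly, and its coefficients are polynomials in $x_n$ and $\theta$.

Wherever $\psi>0$, two nonzero terms of $Q$ agree in modulus within a factor $(D+1)^2$. Hence $\{\psi>0\}$ is covered by poly intervals with short endpoints, on each of which a fixed couple of terms agrees in this sense. On such an interval $(s_1,s_2)$, one of three cases occurs.

- The two terms have the same power of $\psi$. Then $s_2/s_1$ is poly, and the interval contributes at most $\mathrm{poly}\cdot\alpha_0$ to $I$.
- We have $\psi\approx cs^r$ with $|r|\ge1/D$. Integration again gives a contribution of at most $\mathrm{poly}\cdot\alpha_0$.
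- The function $\psi$ is constant within a poly factor. Then $s_1>0$, because $I$ is finite. The contribution is $\approx\psi\big(\tfrac{s_1+s_2}2\big)\log(s_2/s_1)$, which is at most $\mathrm{poly}\cdot\alpha_0$ unless $s_2/s_1\ge2$.

Since $I$ is within a poly factor of the largest contribution and $I\ge\alpha_0$, the claim follows.

*Step 3: removing the logarithms.* For $\beta\ge2$, the number $\log\beta$ is within a factor $2$ of $2^{\operatorname{ord}\beta}$. Over all rounded points, the short numbers $\beta$ of Step 2 have only poly many orders. Append the corresponding powers of two to $\theta$. With this enlarged list, which still has poly entries, (8) shows that every positive level is within a poly factor of a short number.

*Step 4: the widths.* Let $\tilde{\mathcal L}(\varepsilon)$ be the set of $x$ with $Ax=b$ such that, for each $k$,

$$(x_k-x_k^\star)(\pi_k-p_k^\star)\le\varepsilon\quad\text{for some }\pi_k\in\partial\varphi_k(x_k).$$

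By (1) and (2), $\tilde{\mathcal L}(\varepsilon)\subseteq\mathcal L(N\varepsilon)$.

Conversely, let $x\in\mathcal L(\varepsilon)$ and $\bar x=(x+x^\star)/2$. Each $\bar x_k$ either equals $x_k^\star$ or is interior to $\operatorname{dom}\varphi_k$, so it has a subgradient $\pi_k$. Convexity gives

$$(\bar x_k-x_k^\star)(\pi_k-p_k^\star)\le g_k(x_k,p_k^\star)\le\varepsilon.$$

Thus $\bar x\in\tilde{\mathcal L}(\varepsilon)$.

Consequently, $X_n(\varepsilon)$ is within a poly factor of the width of $\tilde{\mathcal L}(\varepsilon)$ in coordinate $n$, and that width is short when $\varepsilon$ is short. Replacing a level by the short number from Step 3 changes $X_n$ by at most a poly factor. So every ratio in the statement is within a poly factor of a short number. ∎

*Proof of Theorem 1.* Divide the iterations with $\varepsilon_t>0$ into *phases*, that is, maximal runs in which no test ratio changes class. Each test ratio is monotone in $t$ and, by Lemma 7, visits at most $2T$ classes. Hence there are poly many phases.

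Let a phase start at iteration $r$, and put $W_t=\log(\varepsilon_r/\varepsilon_t)$. For every $t$ in the phase, (7) gives

$$W_{t+1}\ge2W_t+1.$$

From $t=r+1$ onwards, the order of $\varepsilon_r/\varepsilon_t$ therefore increases at every iteration of the phase. By Lemma 7, the phase has at most $T+1$ iterations.

So the level is zero after poly iterations, and a point of level zero is primal and dual optimal. By Lemmas 2–4, iteration $t$ uses $t\cdot\mathrm{poly}$ operations. ∎

*Proof of Theorem 2.* Lemma 6 does not require the points to be rounded. Put $W=\log(1/\eta)$. While $\varepsilon_t>\eta\varepsilon_1$, each test ratio varies by a factor of at most $2^W$, because $X_n$ and $S_n$ are nondecreasing with product $\varepsilon$. It therefore visits $O(\log W)$ classes, and there are $\mathrm{poly}\cdot\log W$ phases. Within each phase $W_t<W$, so the phase has $O(\log W)$ iterations. ∎

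### 3.2 Example and geometric interpretation

Consider rate maximization under arbitrary linear power constraints. Here $f_n(x)=-\ln(1+\gamma_nx)$ with $\gamma_n>0$, and the box is $[0,\infty)$. The curve $\Gamma_n$ consists of the vertical ray below $(0,-\gamma_n)$ and the hyperbola $p=-1/(x+1/\gamma_n)$, $x\ge0$. Lemma 1 holds with

$$\mathcal A_n=\{0\},\qquad\mathcal B_n=\{-\gamma_n,0\},\qquad M=2.$$

At iteration $t$, the solution is known to lie in the rectangle with half-sides $Y_n^t$ and $Z_n^t$ around $(x_n^t,p_n^t)$. If the curve is regular at the scale of this rectangle, rule a) or b) replaces it by a tangent.

Otherwise the rectangle is close to one of two corners. The corner $(0,-\gamma_n)$ is the point where channel $n$ switches on. The corner $(0,0)$ is not on the curve, but at a coarse scale the hyperbola looks like two half-axes meeting there. Rule c) draws a line through the corner, with a slope that assumes the rectangle will keep shrinking as it has since iteration $r$.

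### 3.3 Remarks

1) For lossy networks, one multiplier at a time suffices. Suppose that, in the form $Ax=b$, each variable with linear cost occurs in at most two rows and each other variable in one. In an active-set problem, join two rows when they share a free variable with linear cost. In a component with $k$ rows, the columns of these variables span a space of dimension at least $k-1$. Eliminating them leaves at most one equation on the other variables. Theorem 1 then needs only LPs, scalar operations and single water-level equations. This covers the constraints of [1], written with one storage variable per partial sum, as well as storage with leakage and energy transfer with losses.

2) Theorem 1 is a reduction in the real-number model. It does not say that active-set problems have closed-form solutions. The polynomial obtained is large, and no claim of practical efficiency is made. If the LPs are solved by a strongly polynomial algorithm valid for real data, the only operations left beyond arithmetic are scalar operations and active-set problems.

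3) Theorem 2 uses (A1) only through the conclusion of Lemma 1, so it also holds for power costs with fixed irrational exponents. Neither theorem covers exponential costs, such as those in the numerical example of [1]. We do not know whether Theorem 1 extends to arbitrary convex costs.

## 4. Conclusions

The data-independent termination of multi-level water-filling does not depend on nested or network constraints. For semialgebraic marginal costs, under (A2), any linear and box constraints can be handled exactly with polynomially many linear programs, scalar equations and active-set problems. The proof rests on two facts: extrapolation doubles the logarithmic progress, and an instance has only polynomially many doubly exponential scales.
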